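# The price of missing links: minimax rates for peer effects from a single noisy network

Claude

*Autonomous unpublished manuscript*

> We determine how accurately the peer effect in a linear-in-means model can be estimated from one undirected network whose links are missing at an unknown rate. One covariate is randomly assigned, and homophily is unrestricted. For low-rank networks with $n$ nodes and expected degrees of order $\lambda\ge1$, the minimax mean squared error is of order $\min\{1,\lambda^3/n\}$, against $\lambda/n$ when the rate is known. Uniformly consistent estimation is therefore possible exactly when $\lambda=o(n^{1/3})$. The upper bound rests on an exact identity, valid in every undirected network, that ties the fraction of missing links to the outcomes. When degrees are bounded, no network model is needed, and the parametric rate is attainable even if false links also appear at an unknown rate.

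## 1 Introduction

Surveys and administrative records capture only part of a social network, and the analyst seldom knows how large a part. If a fraction $p$ of links is recorded, then the recorded peers of a node carry about a fraction $p$ of the influence on it. Weak contagion in a well-measured network thus looks much like strong contagion in a badly measured one. Most corrections break the tie with outside information, such as a second survey or a known error rate.

Hayes and Levin (2026) showed that a single noisy network can be enough. They replace the network by an estimate of its low-rank expectation, and never need the noise level. Their theory requires very large degrees, and it separates contagion from homophily by assuming that latent positions enter the outcome linearly. In their simulations the method deteriorates in sparse networks and fails when edges are flipped. This leaves open what one noisy network can reveal about contagion, by any method and without that functional form. We settle the question for missing links.

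Consider the model
$$
Y_i=\beta\sum_{j}\frac{A_{ij}}{d_i}Y_j+\gamma W_i+U_i, \tag{1}
$$
where $A$ is the true network, $d_i$ is the degree of node $i$, and $W_i$ is randomly assigned. The term $U_i$ absorbs all other covariates, latent positions and errors, and may depend on the network arbitrarily. Each link is recorded with unknown probability $p$. For low-rank networks with expected degrees of order $\lambda$, we prove that
$$
\inf_{\hat\beta}\,\sup\,\mathbb E(\hat\beta-\beta)^2\asymp\min\Big\{1,\frac{\lambda^3}{n}\Big\},
$$
from bounded to linear degree and with no logarithmic factors. If $p$ is known, the risk is of order $\lambda/n$. Not knowing the error rate therefore multiplies the estimation error by the degree.

The recorded network alone cannot identify $p$, since a thinned low-rank network is another low-rank network. The information comes from the outcomes. If $\Pi_{ik}$ is the effect of $W_k$ on $Y_i$, then every undirected network obeys the balance relation $d_i\Pi_{ik}=d_k\Pi_{ki}$. An endpoint $i$ of a recorded link has expected recorded degree $pd_i+(1-p)$, which is not proportional to $d_i$. Evaluated at recorded degrees, the balance relation therefore fails by an amount proportional to $1-p$, and measuring the failure gives a closed-form estimator.

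The failure has relative size $1/\lambda$, and our lower bound shows that in the worst case no stronger signal exists. We add unrecorded links while raising $\beta$, and prove that the two changes cancel in the joint law of all the data, to exactly the required order.

### Notation

For a matrix $M$, we write $M_{i\cdot}$ for its $i$-th row, $M^+$ for its pseudoinverse, and $\|M\|$ and $\|M\|_F$ for its spectral and Frobenius norms. The row vector $\mathbf 1_k$ indicates coordinate $k$. We fix a number $K\ge10$ and a rank $d$, put $L=4K^2$, and take $n\ge2K$. Positive constants $c$ and $C$ depend only on $K$ and $d$, and may differ between occurrences.

## 2 Related work

The closest work on misclassified links is Lewbel, Qu and Tang (2025). They estimate peer effects and unknown error rates, but need two measurements of the network or one unsymmetrized measurement. We use one symmetric measurement. Zhang (2020) and Li, Sussman and Kolaczyk (2021) also rely on repeated measurements. Marray (2024) uses outside information on true degrees, and Boucher and Houndetoungan (2025) use a consistent estimate of the network distribution. Chang, Kolaczyk and Yao (2022) show that, without outcomes, one noisy network does not determine its error rates.

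Some earlier methods use a single measurement under other restrictions. Hardy et al. (2019) fit a parametric mixture over treatment exposures. Rose and Yu (2021) identify an unknown sampling rate for members of complete groups of bounded size; our use of the largest degree in Appendix C resembles their support argument. Hayes and Levin (2026), Li, de Paula and Wang (2026), and Sun and Zhang (2026) denoise or impute the network before estimation. We know of no earlier lower bound on the cost of an unknown error rate.

When the network is known, the loss of precision with growing degree is familiar from Lee (2004) and Hayes and Levin (2024). Li and Wager (2022) attain mean squared error of order $\lambda/n$ for indirect effects by removing the leading principal components of the network, and we borrow that device. We include the rate $\lambda/n$ only as a benchmark. Our structural moment is a noise-corrected version of the usual instrumental variables moment (Kelejian and Prucha 1998).

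## 3 Models and Estimators

We describe the models, derive the identity that reveals the error rate, and construct two estimators. We then state upper bounds, a lower bound, and the resulting minimax rate.

### 3.1 Setup

Let $A\in\{0,1\}^{n\times n}$ be symmetric with zero diagonal. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and $G=D^+A$, so that isolated nodes receive no influence. With $R=(I-\beta G)^{-1}$ and $\Pi=\gamma R$, Equation (1) reads $Y=\Pi W+RU$. We observe $Y$, $W$ and a recorded network $B$.

**Assumption 1.** We have $|\beta|\le1-1/K$ and $\gamma\in[1/K,K]$. The $W_i$ are i.i.d. and independent of $(A,B,U)$, with mean $0$, variance $1$ and fourth moment at most $K$. For every $i$, $\mathbb E[U_i^2\mid A,B]\le K$.

A standardized binary treatment is allowed. The $U_i$ need not be centered or independent.

### 3.2 Measurement and Network Models

**Definition 1 (Recorded network).** The matrix $B$ is symmetric and binary with zero diagonal. Given $A$, its upper-triangular entries are independent. An entry equals one with probability $p\in[1/K,1]$ if $A_{ij}=1$, and with probability $s/n$ otherwise, where $s\in[0,K]$. We write $q=1-p$.

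**Definition 2 (Low-rank network).** Let $1\le\lambda\le n/(2K)$. The upper-triangular entries of $A$ are independent Bernoulli$(P_{ij})$ variables, where $P$ is symmetric, has rank at most $d$, and has entries in $[\lambda/(Kn),K\lambda/n]$.

This covers random dot product graphs with comparable edge probabilities, conditionally on their latent positions.

**Definition 3 (Sparse network).** The network $A$ is fixed, at least $n/K$ nodes have degree two or more, and one of the following holds:

(a) $\max_id_i\le K$;

(b) $n^{-1}\sum_i(d_i!)^{1/4}\le K$, and it is known that $s=0$.

### 3.3 Identification

Let $b_i$ be the recorded degrees, $D_B=\operatorname{diag}(b_i)$ and $\hat G=D_B^+B$. Define
$$
\begin{aligned}
M_1&=B,& M_2&=\hat GD_B,& M_3&=\hat GB,\\
M_4&=\hat G,& M_5&=B\operatorname{diag}(1\{b_i=1\}),& M_6&=\operatorname{diag}(1\{b_i\ge1\}).
\end{aligned}
$$
Because $W$ is randomized, the observable quantity $W^\top M_jY/n$ has conditional mean
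$$
m_j=n^{-1}\,\mathbb E[\operatorname{tr}(M_j\Pi)\mid A]
$$
given $A$.

**Lemma 1.** *Suppose that $s=0$. For every network $A$,*
$$
m_1-qm_5=m_2-qm_4=\beta\,(m_3-qm_6). \tag{2}
$$

*Proof.* Condition on $A$ and put $\Omega=\operatorname{diag}(1-q^{d_i})$. The true neighbors of a node are recorded exchangeably, so $\mathbb E\hat G=\Omega G$. For a link $\{k,i\}$, the other links at $i$ are recorded independently of row $k$ of $B$. Computing entry by entry gives
$$
\mathbb E(M_1-qM_5)=pA\Omega,\qquad \mathbb E(M_2-qM_4)=p\,\Omega GD,\qquad \mathbb E(M_3-qM_6)=p\,\Omega GA. \tag{3}
$$
Every matrix $DG^h$ is symmetric, and hence so is $D\Pi$. Thus
$$
\operatorname{tr}(\Omega GD\Pi)=\sum_{i,k:\,A_{ik}=1}\Omega_{kk}\frac{d_i}{d_k}\Pi_{ik}=\sum_{i,k:\,A_{ik}=1}\Omega_{kk}\Pi_{ki}=\operatorname{tr}(A\Omega\Pi),
$$
which is the first equality. The second follows from $D\Pi=\gamma D+\beta A\Pi$ and $\operatorname{tr}(\Omega GD)=0$. ∎

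*Remark 1.* The first equality in (2) does not involve $\beta$. It gives $q=(m_2-m_1)/(m_4-m_5)$, and we show that the denominator is at least of order $|\beta|/\lambda$ once $\lambda$ exceeds a constant. At very small degrees the denominator can vanish, which is why we need a second estimator.

### 3.4 Estimators

Homophily can align $RU$ with the leading eigenvectors of $B$ and inflate the variance of the sample moments. We therefore compute a smoothed network, as Hayes and Levin do, and subtract it.

**Definition 4 (Balance estimator).** Let $T=\operatorname{diag}(1\{\lambda/L\le b_i\le L\lambda\})$. Let $\hat P$ be the truncation of $TBT$ to its $d$ eigenvalues of largest magnitude. Put
$$
\hat M_1=B-\hat P,\qquad \hat M_2=D_B^+(B-\hat P)D_B,\qquad \hat M_3=D_B^+(B^2-\hat P^2),
$$
and $\hat M_j=M_j$ for $j\ge4$. With $\hat m_j=W^\top\hat M_jY/n$, define
$$
\hat q=\frac{\hat m_2-\hat m_1}{\hat m_4-\hat m_5},\qquad
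\hat\beta=\frac{\hat m_1-\hat q\,\hat m_5}{\max\{\hat m_3-\hat q\,\hat m_6,\;1/L\}}.
$$
Here $\hat q$ is first clipped to $[0,1]$ (and set to $0$ if its denominator vanishes), and $\hat\beta$ is clipped to $[-1,1]$.

The second estimator imposes the balance relation and the structural equation separately at each pair of recorded degrees. Generating functions keep track of these moments. Let
$$
\begin{aligned}
\hat\Phi_1&=\frac1n\sum_{i,k}B_{ik}Y_iW_k\,z^{b_i-1}w^{b_k-1},&
\hat\Phi_2&=\frac1n\sum_{i,k}B_{ik}Y_kW_k\,z^{b_i-1}w^{b_k-1},\\
\hat\Phi_3&=\frac1n\sum_{i}\sum_{j\ne k}B_{ij}B_{ik}Y_jW_k\,z^{b_i-2}w^{b_k-1},&
\hat\Phi_4&=\frac1{n^2}\sum_{i,k}Y_kW_k\,z^{b_i}w^{b_k}.
\end{aligned}
$$

**Definition 5 (Degree-specific estimator).** For a candidate $(\beta',p',s')$, put
$$
\begin{aligned}
\hat\Psi&=(1-p'+p'z)(\partial_z-s')\hat\Phi_1+p'\hat\Phi_1,\\
\hat g_1&=\hat\Psi(z,w)-\hat\Psi(w,z),\\
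\hat g_2&=\hat\Psi-\beta'\big\{p'(\hat\Phi_2-s'\hat\Phi_4)+(1-p'+p'z)\hat\Phi_3\big\}.
\end{aligned}
$$
Let $\|\hat g\|_\ell$ be the Euclidean norm of the coefficients of $\hat g_1$ and $\hat g_2$ of degree at most $\ell$ in each variable. The estimator $(\tilde\beta,\tilde p,\tilde s)$ minimizes $\|\hat g\|_\ell$ over $[-1,1]\times[1/K,1]\times[0,K]$. In case (b) of Definition 3, we fix $s'=0$.

### 3.5 Main Results

We first give the upper bounds. Neither assumes a rank condition or instrument relevance.

**Theorem 1 (Low-rank networks).** *Suppose that Assumption 1 and Definitions 1 and 2 hold with $s=0$. There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$,*
$$
\mathbb E\big[(\hat\beta-\beta)^2+\beta^2(\hat q-q)^2\big]\le C\lambda^3/n.
$$
*If $\hat q$ is replaced by the true $q$, then $\mathbb E(\hat\beta-\beta)^2\le C\lambda/n$.*

**Theorem 2 (Arbitrary sparse networks).** *There is an integer $\ell$, depending only on $K$, such that under Assumption 1 and Definitions 1 and 3,*
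$$
\mathbb E\big[(\tilde\beta-\beta)^2+\beta^2(\tilde p-p)^2+\beta^2(\tilde s-s)^2\big]\le C/n.
$$

Theorem 2 allows any pattern of clustering. In case (a) it handles independent edge flips with both error rates unknown.

For the lower bound, fix a symmetric matrix $H$ of rank at most $d$, with entries in $[10/K,K/10]$ and every row summing to $n$. The all-ones matrix is one example, and balanced blockmodels give others. Let $\theta_1,\dots,\theta_n$ be i.i.d. with density $f(x)\propto\cos^6(\pi(x-1))$ on $[1/2,3/2]$. Fix $p_0\in[3/K,1]$ and a small absolute constant $\beta_0>0$. For $t\in[0,1]$, put $\lambda_t=\lambda e^t$, $s=0$ and
$$
P_{ik}=\frac{\lambda_t\theta_i\theta_kH_{ik}}n,\qquad p=p_0e^{-t},\qquad \beta=\beta_0e^t,\qquad \gamma=1-\frac{\beta^2}{\lambda_t}. \tag{4}
$$
Let $W$ be standard Gaussian. Given $(\theta,A,B)$, let the $U_i$ be independent centered Gaussians with variances
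$$
S_i=1-\frac{2\beta^2}{d_i+1}-\frac{2\beta^2}{\lambda_t}. \tag{5}
$$
Write $\mathbb P_t$ for the resulting law of $(B,W,Y)$.

**Theorem 3 (Hidden links offset stronger contagion).** *For all $1\le\lambda\le n/(2K)$ and $t\in[0,1]$,*
$$
\|\mathbb P_t-\mathbb P_0\|_{\mathrm{TV}}\le Ct\sqrt{1+n/\lambda^3}.
$$

Together these give our central result.

**Theorem 4 (Minimax rate).** *Let $\mathcal M$ be the set of laws satisfying Assumption 1 and Definitions 1 and 2 with $s=0$. Let $\mathcal M_p$ be the subset with a given $p\in[1/K,1]$. For all $1\le\lambda\le n/(2K)$, up to constants depending only on $K$ and $d$,*
$$
\inf_{\hat\beta}\sup_{\mathcal M}\mathbb E(\hat\beta-\beta)^2\asymp\min\Big\{1,\frac{\lambda^3}n\Big\},
\qquad
\inf_{\hat\beta}\sup_{\mathcal M_p}\mathbb E(\hat\beta-\beta)^2\asymp\frac\lambda n,
$$
*where the infima range over all functions of $(B,W,Y)$.*

The four theorems are proved in Appendices B through E, in order.

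*Remark 2.* Theorem 4 does not contradict the consistency of network smoothing in dense networks. The rank condition of Hayes and Levin (2026) needs mean outcomes to vary with latent position, whereas outcomes under $\mathbb P_t$ have mean zero. Such variation does not suffice without a restriction on $U$. Adding $(I-\beta G)v$ to $U$, for a fixed vector $v$ such as a vector of block effects, shifts $Y$ by $v$ and leaves the distance in Theorem 3 unchanged.

## 4 Discussion

An experiment on an undirected network carries its own measure of how much of the network was missed. That measure is most precise in sparse networks, where smoothing works least well. Once degrees reach order $n^{1/3}$, uniformly consistent estimation requires more information, such as a second measurement or a restriction on homophily.

Our results assume a randomized covariate and error rates that are common to all pairs, so they do not cover degree caps. The order $\ell$ in Theorem 2 comes from a compactness argument and is not explicit. We have not derived limiting distributions or studied finite-sample performance. With false links and growing degrees the lower bound still applies, but we have not proved a matching upper bound.

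# Appendix

We use two elementary facts about Definition 2 with $s=0$. First, $d_i$ and $b_i$ are sums of independent Bernoulli variables, with means in $[2\lambda/L,K\lambda]$. Each has moments $O(\lambda^a)$ of every fixed order $a$, and falls outside $[\lambda/L,L\lambda]$ with probability at most $Ce^{-c\lambda}$. Both statements survive conditioning on a bounded number of links.

Second, for any function $\phi$,
$$
\operatorname{Var}\sum_i\phi(d_i)\le2\sum_i\operatorname{Var}\phi(d_i), \tag{6}
$$
and likewise for the $b_i$. Indeed, a nonempty set of node pairs appears in the Hoeffding decompositions of at most two summands.

## A Technical Results

**Lemma 2.** *For every network, the rows of $R$ have $\ell_1$ norm at most $K$, and*
$$
\|R\|^2\le K^2\,\frac{\max_i(d_i\vee1)}{\min_i(d_i\vee1)}.
$$
*If a polynomial $\phi$ is nonnegative on $[-1,1]$, then*
$$
\tfrac12\phi(G)_{ii}\le(\phi(G)R)_{ii}\le K\phi(G)_{ii}. \tag{7}
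$$
*Finally, $d_i(G^2)_{ii}=\sum_kG_{ki}$, and these numbers sum to the number of non-isolated nodes.*

*Proof.* The first claim follows from the Neumann series. Conjugating $G$ by $\operatorname{diag}(d_i\vee1)^{1/2}$ gives a symmetric matrix with spectrum in $[-1,1]$, and this conjugation preserves diagonal entries. Since $1/2\le(1-\beta x)^{-1}\le K$ on $[-1,1]$, the next two claims follow. The last follows from $d_iG_{ik}G_{ki}=G_{ki}$. ∎

**Lemma 3.** *Under Assumption 1, for any matrix $M$ determined by $(A,B)$,*
$$
\mathbb E\big[(W^\top MY-\operatorname{tr}M\Pi)^2\mid A,B\big]\le C\min\Big\{n\|M\|^2,\ \sum_k\|M_{k\cdot}\|_1^2\Big\}.
$$

*Proof.* Write $W^\top MY=W^\top M\Pi W+W^\top MRU$ and condition on $(A,B)$. The first term has mean $\operatorname{tr}M\Pi$ and variance at most $C\|M\Pi\|_F^2$. The second has second moment $\mathbb E\|MRU\|^2$. By Lemma 2 and Minkowski's inequality, $\|\Pi_{i\cdot}\|_2\le C$ and $\mathbb E(RU)_i^2\le C$. Submultiplicativity now gives the first bound, and the triangle inequality in each row gives the second. ∎

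The next lemma lets us treat degrees as comparable even when $\lambda$ is far below $\log n$. Let $Q=\sum_{h\ge1}(1-1/K)^{h-1}G^h$, which dominates $|GR|$ entrywise, and put
$$
\Lambda_i=\frac\lambda{d_i+1}+\frac{d_i+1}\lambda+\lambda\max_lQ_{il}+\sum_lQ_{li}.
$$

**Lemma 4.** *Under Definition 2, $\mathbb E\,n^{-1}\sum_i\Lambda_i^a\le C_a$ for every fixed $a\ge1$.*

*Proof.* The first two terms of $\Lambda_i$ have bounded moments by the degree bounds above.

Let $\mathcal I$ be the set of nodes with degree outside $[\lambda/L,L\lambda]$, and let $x_i=\sum_{l\in\mathcal I}(Q_{il}+Q_{li})$. The rows of $Q$ sum to at most $K$. Since $DQ$ is symmetric, column $l$ sums to at most $Kd_l$. Hence
$$
x_i\le K(d_i+1),\qquad \mathbb E\sum_ix_i\le K\,\mathbb E\sum_{l\in\mathcal I}(d_l+1)\le Cne^{-c\lambda}.
$$
By Cauchy–Schwarz, $\mathbb E\,n^{-1}\sum_i(\lambda x_i)^a\le C_a$. This controls the contribution of $l\in\mathcal I$ to the last two terms.

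For the other $l$, symmetry of $DQ$ gives $\sum_{l\notin\mathcal I}Q_{li}\le KLd_i/\lambda$. Next write $Q=GQ'$ with $Q'=I+(1-1/K)Q$, whose rows sum to at most $K$. If $l$, $i$ and all neighbors of $i$ lie outside $\mathcal I$, then
$$
Q_{il}=\frac1{d_i}\sum_{j:\,A_{ij}=1}Q'_{lj}\frac{d_l}{d_j}\le\frac{KL^3}\lambda.
$$
The condition on $i$ and its neighbors fails with probability at most $C\lambda e^{-c\lambda}$, and in that case we use $Q_{il}\le K$. ∎

## B Controlling the Balance Estimator

Throughout this section $\lambda\ge\lambda_0$, a sufficiently large constant. We use the following case of Theorem 1.1 of Le, Levina and Vershynin (2017).

**Lemma 5 (Le, Levina and Vershynin).** *Let $B$ have independent links, and let $\delta=n\max_{ij}\mathbb EB_{ij}$. With probability at least $1-1/n$, the following holds. If $B'$ is obtained by reducing the weights of links incident to any set of at most $10n/\delta$ nodes, and $B'$ has maximum degree $\delta'$, then $\|B'-\mathbb EB\|\le C(\sqrt\delta+\sqrt{\delta'})$.*

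**Lemma 6.** *There is an event $\mathcal E$ of probability at least $1-C/n$ such that $\mathbb E[(\hat m_j-m_j)^2;\mathcal E]\le C\lambda/n$ for $j=1,\dots,6$.*

*Proof.* By (6) and Chebyshev's inequality, $T$ removes at most $10n/(K\lambda)$ nodes with probability at least $1-C/n$. Also $\|\mathbb EB-pP\|\le1$, and $pP$ has rank at most $d$. By Lemma 5 and Weyl's inequality, the event
$$
\mathcal E=\{\|TBT-\hat P\|\le C\sqrt\lambda\}
$$
has the stated probability. We split $n(\hat m_j-m_j)$ into three parts.

*Randomization error.* This part is $W^\top\hat M_jY-\operatorname{tr}\hat M_j\Pi$. Put
$$
E_1=TBT-\hat P,\qquad E_2=D_B^+E_1D_B,\qquad E_3=D_B^+E_1^2,\qquad E_5=0.
$$
Since $E_1=TE_1T$, each has norm at most $C\sqrt\lambda$ on $\mathcal E$. The remainders $\hat M_j-E_j$ are
$$
B-TBT,\qquad D_B^+(B-TBT)D_B,\qquad D_B^+\{B^2-(TBT)^2\},\qquad M_5.
$$
Each is nonnegative, and its $k$-th row sums to at most $b_k+\max_iB_{ki}b_i$, which has fourth moment at most $C\lambda^5$. That row vanishes unless a removed node lies within distance two of $k$ in $B$, an event of probability at most $C\lambda^2e^{-c\lambda}$. The expected squared row sums are therefore bounded. The rows of $M_4$ and $M_6$ sum to at most one. Applying Lemma 3 to each piece bounds the second moment on $\mathcal E$ by $Cn\lambda$.

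*Smoothing error.* The matrix $M_j-\hat M_j$ has rank at most $d$ and norm at most $C\lambda$, so
$$
|\operatorname{tr}(M_j-\hat M_j)\Pi|\le C\lambda\|R\|.
$$
By Lemma 2 and Chernoff bounds, $\mathbb E\|R\|^2$ is at most $C$ when $\lambda\ge C\log n$, and at most $C\log n$ otherwise. In both cases the second moment is at most $Cn\lambda$.

*Recording error.* It remains to bound $\mathbb E\operatorname{Var}(\operatorname{tr}M_j\Pi\mid A)$. Flip the recording of one true link $\{u,v\}$. Outside rows $u$ and $v$ of $M_j$, only columns $u$ and $v$ change, by at most one per entry. These changes move the trace by at most $\|\Pi_{u\cdot}\|_1+\|\Pi_{v\cdot}\|_1\le C$.

For $j\ne2$, the entries of $M_j$ lie in $[0,1]$, so row $u$ contributes at most $\sum_l|\Pi_{lu}|\le C\Lambda_u$ to the trace in absolute value. For $j=2$ it contributes at most
$$
\max_{i\ne u}d_i|\Pi_{iu}|=d_u\max_{i\ne u}|\Pi_{ui}|\le C\Lambda_u^2.
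$$
The same holds for row $v$. The Efron–Stein inequality and Lemma 4 bound the expected variance by $C\,\mathbb E\sum_ud_u\Lambda_u^4\le Cn\lambda$. ∎

**Lemma 7.** *With probability at least $1-C/n$,*
$$
|m_4-m_5|\ge c|\beta|/\lambda,\qquad |m_5|\le C|\beta|,\qquad m_3-qm_6\ge1/L.
$$

*Proof.* By (6) and Chebyshev's inequality, with the stated probability,
$$
\sum_id_i\ge cn\lambda,\qquad \sum_id_i^3\le Cn\lambda^3,\qquad \sum_i(1+d_i)e^{-d_i/K}\le n\lambda^{-2}.
$$
Cauchy–Schwarz and $\sum_{i,k}A_{ik}d_id_k\le\sum_id_i^3$ then give
$$
\operatorname{tr}G^2\ge\Big(\sum_id_i\Big)^2\Big/\sum_id_i^3\ge cn/\lambda.
$$
Since $G$ has zero diagonal, $(GR)_{kk}=\beta(G^2R)_{kk}$. By (7),
$$
|m_4|=\frac{\gamma|\beta|}n\sum_k\Omega_{kk}(G^2R)_{kk}\ge\frac{p\gamma|\beta|}{2n}\operatorname{tr}G^2\ge\frac{c|\beta|}\lambda.
$$
The off-diagonal part of each row of $\Pi$ has $\ell_1$ norm at most $C|\beta|$, and $q\le e^{-1/K}$. Hence $|m_5|\le C|\beta|\lambda^{-2}$, which proves the first two claims.

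By Lemma 2,
$$
\operatorname{tr}(GAR)=\sum_id_i(G^2R)_{ii}\ge n(1-\lambda^{-2})/2.
$$
For non-isolated $k$, we also have $|(GAR)_{kk}|\le\sum_j|R_{jk}|\le Kd_k$. Equation (3) therefore yields $m_3-qm_6\ge p\gamma(1/2-C\lambda^{-2})\ge1/L$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 6 and 7, and put $\epsilon=\max_j|\hat m_j-m_j|$. The estimate $\hat q$ minimizes $|\hat m_2-\hat m_1-q'(\hat m_4-\hat m_5)|$ over $q'\in[0,1]$. By (2), $|\hat q-q|\,|m_4-m_5|\le8\epsilon$, and so $|\beta|\,|\hat q-q|\le C\lambda\epsilon$.

The numerator of $\hat\beta$ is within $2\epsilon+C|\beta|\,|\hat q-q|$ of $m_1-qm_5$. The denominator is at least $1/L$ and is within $2\epsilon+C|\hat q-q|$ of $m_3-qm_6$. Using (2) again,
$$
|\hat\beta-\beta|\le C\big(\epsilon+|\beta|\,|\hat q-q|\big).
$$
Both claims follow from Lemma 6. The estimates are bounded, so the excluded events contribute at most $C/n$. ∎

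## C Controlling the Degree-Specific Estimator

Define $\Phi_j(x,y)$ from $\hat\Phi_j$ by replacing $B$, $b_i$, $z$, $w$ with $A$, $d_i$, $x$, $y$, and each product $Y_lW_k$ with $\Pi_{lk}$. From now on $x=q+pz$ and $y=q+pw$.

**Lemma 8.** *Fix $\ell$. Every Taylor coefficient in $(z,w)$, of degree at most $\ell+1$ in each variable, of*
$$
(\hat\Phi_1,\hat\Phi_2,\hat\Phi_3,\hat\Phi_4)-e^{s(z+w-2)}\,(p\Phi_1,\ p\Phi_2+s\Phi_4,\ p^2\Phi_3,\ \Phi_4) \tag{8}
$$
*has second moment at most $C_\ell/n$.*

*Proof.* Each such coefficient of $\hat\Phi_j$ has the form $W^\top MY/n$. Only nodes of recorded degree at most $\ell+3$ serve as $i$ or $k$, so the rows of $M$ have bounded $\ell_1$ norm. By Lemma 3, we may replace the coefficient by $\operatorname{tr}(M\Pi)/n$. For the same reason, flipping one recorded pair changes $\operatorname{tr}M\Pi$ by at most $C_\ell$. Since $\sum_{i<j}\operatorname{Var}B_{ij}\le Cn$, the Efron–Stein inequality bounds the variance of this trace by $C_\ell n$.

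It remains to compute means. For $i\ne k$, the variables $B_{ik}$, $b_i-B_{ik}$ and $b_k-B_{ik}$ are independent. The second is the sum of a binomial variable with generating function $x^{d_i-A_{ik}}$ and an independent count of false links. The law of that count is within total variation distance $C/n$ of Poisson$(s)$. The third variable is analogous. The same reasoning applies to $B_{ij}$, $B_{ik}$, $b_i-B_{ij}-B_{ik}$ and $b_k-B_{ik}$. Terms whose displayed links are all true therefore contribute $e^{s(z+w-2)}$ times $p\Phi_1$, $p\Phi_2$ and $p^2\Phi_3$, with errors $O(1/n)$.

Terms with a false link occur only in case (a). For any two nodes, the expected number of recorded paths of length one or two between them that use a false link is $O(1/n)$. Such terms thus contribute at most $Cn^{-2}\sum_{j,k}|\Pi_{jk}|=O(1/n)$ to $\hat\Phi_1$ and $\hat\Phi_3$. All but $O(n)$ ordered pairs are non-links, so they contribute $se^{s(z+w-2)}\Phi_4+O(1/n)$ to $\hat\Phi_2$. Finally, for a non-link we have $B_{ik}=0$ with probability $1-O(1/n)$, which gives the mean of $\hat\Phi_4$. ∎

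Let $g_1$ and $g_2$ be the functions in Definition 5, computed from the deterministic vector in (8). Put $\tau=1-p/p'$, $\sigma=(s-s')/p$ and
$$
\Gamma(x,y)=\frac1n\sum_{i,k}A_{ik}(G\Pi)_{ik}\,x^{d_i-1}y^{d_k-1}.
$$
Then $\Phi_1=\beta\Gamma$ and $\Phi_2+x\Phi_3=\partial_x(x\Gamma)$. The latter function is symmetric in $(x,y)$, because $DG\Pi$ is symmetric. Substituting $1-p'+p'z=(p'/p)(x-\tau)$ and dropping the common factor $pp'e^{s(z+w-2)}$, we obtain
$$
\begin{aligned}
g_1&\propto\Theta(x,y)-\Theta(y,x),\qquad\text{where }\Theta=\beta\sigma(x-\tau)\Gamma-\beta\tau\,\partial_x\Gamma,\\
g_2&\propto\Theta+(\beta-\beta')\,\partial_x(x\Gamma)-\beta'\sigma\,\Phi_4+\beta'\tau\,\Phi_3.
\end{aligned} \tag{9}
$$
Both vanish at the true parameters. The next lemma is a quantitative converse.

**Lemma 9.** *There is an integer $\ell=\ell(K)$ such that, for all networks, parameters and candidates allowed in Theorem 2,*
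$$
\delta:=|\beta-\beta'|+(|\beta|+|\beta'|)(|\sigma|+|\tau|)\le\ell\,\|g\|_\ell.
$$

*Proof.* We first record three integrals. For $h\ge1$, let
$$
\nu_h=\frac1n\sum_{i:\,d_i=h}(G^2\Pi)_{ii},\qquad \kappa_h=\frac1n\sum_{i:\,d_i=h}\sum_kG_{ki}\Pi_{kk}.
$$
Since $\int_0^1y^{d_k-1}dy=1/d_k$,
$$
\int_0^1\Gamma\,dy=\sum_h\nu_hx^{h-1},\qquad
\int_0^1\Phi_3\,dy=\sum_h(h\nu_h-\kappa_h)x^{h-2}. \tag{10}
$$
Lemma 2 gives $0\le\kappa_h\le2Kh\nu_h$. Applying (7) with $\phi(u)=1-u^2$ and then with $\phi(u)=u^2$,
$$
\begin{aligned}
\int_0^1(\partial_x\Gamma-\Phi_3)(1,y)\,dy
&=\frac1n\sum_{k:\,d_k\ge1}\big((I-G^2)\Pi\big)_{kk}\\
&\ge\frac\gamma{2n}\sum_i(d_i-1)(G^2)_{ii}\ \ge\ \frac1{2K}\sum_h(h-1)\nu_h.
\end{aligned} \tag{11}
$$

Suppose the lemma fails, and choose a counterexample for each $\ell$. In $\Gamma$ and in each $\Phi_j$, the coefficient belonging to a pair of degrees with maximum $h$ is at most $C(1+h)^2(h!)^{-1/4}$ in absolute value. Along a subsequence, these functions therefore converge locally uniformly on $\mathbb C^2$. We may also assume that the parameters, the candidates and all degree frequencies converge, and that
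$$
\delta^{-1}(\beta-\beta',\ \beta\sigma,\ \beta'\sigma,\ \beta\tau,\ \beta'\tau)\to(a_0,a_1,a_2,a_3,a_4),\qquad \sum_j|a_j|=1.
$$
We keep the same symbols for the limits. Every Taylor coefficient of $g/\delta$ tends to zero. So the right-hand sides of (9), with the five scalars replaced by $a_0,\dots,a_4$, vanish identically.

If a degree $h\ge1$ has positive limiting frequency, then $\nu_h>0$. To see this, note that at most $\sum_kd_k1\{d_k>u\}$ nodes have a neighbor of degree above $u$. This is an arbitrarily small fraction for large $u$, and every other non-isolated node has $(G^2)_{ii}\ge1/u$. In particular, $\nu_h>0$ for some $h\ge2$.

*Case (a).* Let $h$ be the largest degree with positive limiting frequency. Then $\Gamma$ has degree at most $h-1$ in each variable, and $\Phi_3$ has degree at most $h-2$ in $x$. We read off three coefficients in turn.

1. The coefficient of $x^h$ in the first identity, integrated over $y$, is $a_1\nu_h$. Hence $a_1=0$.
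2. The coefficient of $x^h$ in the second identity, at $y=1$, is then $-a_2$ times the frequency of degree $h$ times $\lim\operatorname{tr}\Pi/n$. This limit is positive by (7), so $a_2=0$.
3. The coefficient of $x^{h-1}$ in the second identity, integrated over $y$, is then $a_0h\nu_h$. Hence $a_0=0$.

*Case (b).* Here $a_1=a_2=0$. By (10), the coefficient of $x^{h-1}$ in the second identity gives $|a_0|h\nu_h\le C(h+1)\nu_{h+1}$ for all $h\ge1$. If $a_0\ne0$, then $\nu_h$ decays at most geometrically. This contradicts $\nu_h\le C(h!)^{-1/4}$, so $a_0=0$.

In both cases $a_3-a_4=a_0\tau=0$, and the second identity becomes $a_3(\partial_x\Gamma-\Phi_3)=0$. By (11), $a_3=0$. Thus all the $a_j$ vanish, a contradiction. ∎

*Proof of Theorem 2.* Take $\ell$ from Lemma 9, and let $\epsilon$ be the supremum of $\|\hat g-g\|_\ell$ over all candidates. By Lemma 8, $\mathbb E\epsilon^2\le C/n$. Since $g=0$ at the truth, the minimizer satisfies $\|g\|_\ell\le2\epsilon$. Lemma 9 completes the proof. ∎

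## D Hiding Additional Links

We prove Theorem 3 by bounding the derivative of $\mathbb P_t$ in $t$. We view the change in the network as the arrival of unrecorded links, and average their arrival rates over the latent variables, in the spirit of Markovian projection (Gyöngy 1986). Fix $t$, and let a dot denote a derivative in $t$.

### D.1 A score for the path

Given $\theta$, the pairs $(A_e,B_e)$ are independent over node pairs $e$. They equal $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $pP_e$, $P_e-pP_e$ and $1-P_e$. By (4), $pP_e$ does not depend on $t$, and $\dot P_e=P_e$. Thus, for any fixed function $\phi$,
$$
\frac{d}{dt}\mathbb E_t\phi(A,B)=\mathbb E_t\sum_e\rho_e\{\phi(A+e,B)-\phi(A,B)\},\qquad
\rho_e=\frac{(1-A_e)P_e}{1-P_e}.
$$
Given $A$, the network $B$ is independent of $\theta$. We may therefore replace $\rho_e$ by $r_e=\mathbb E_t[\rho_e\mid A]$, which is at most $C\lambda/n$. Sums over $e$ now run over non-links.

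Let $\mu_{t,A}$ be the Gaussian density of $(W,Y)$ given $A$. For every test $\psi(B,W,Y)\in[0,1]$, we obtain
$$
\frac d{dt}\mathbb E_t\psi=\mathbb E_t[\psi Z],\qquad
Z=\frac{\dot\mu_{t,A}}{\mu_{t,A}}+\sum_er_e\Big(\frac{\mu_{t,A+e}}{\mu_{t,A}}-1\Big). \tag{12}
$$
It suffices to show that $\mathbb E_tZ^2\le C(1+n/\lambda^3)$.

The following identity is of Tweedie type (Efron 2011). It says that links arrive at a node at a rate within $O(1)$ of its actual degree. Without averaging over $\theta$, the discrepancy would be of order $\sqrt\lambda$.

**Lemma 10.** *We have $\sum_kr_{ik}=d_i+1+\xi_i$, where $\mathbb E\xi_i^4\le C$. Moreover,*
$$
\mathbb E\Big(\sum_k\frac{r_{ik}}{(d_i+1)(d_k+1)}-\frac1{\lambda_t}\Big)^2\le\frac C{\lambda^3}.
$$

*Proof.* Let $\mathcal L(\theta)$ be the likelihood of $A$. Then $\theta_i\,\partial_{\theta_i}\log\mathcal L=d_i-\sum_k\rho_{ik}$. Since $f$ vanishes at its endpoints, $\int\partial_{\theta_i}\{\theta_if(\theta_i)\mathcal L\}\,d\theta_i=0$. This is the first claim, with
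$$
\xi_i=\mathbb E\big[\theta_if'(\theta_i)/f(\theta_i)\mid A\big].
$$
The moment bound holds because $\int|f'/f|^4f<\infty$.

For the second claim, Jensen's inequality lets us replace $r_{ik}$ by $\rho_{ik}$. Given $\theta_k$ alone, $d_k$ is a sum of independent Bernoulli variables with mean $\lambda_t\theta_k+O(1)$. Hence $\eta_k=\lambda_t\theta_k/(d_k+1)$ satisfies $\|\eta_k-1\|_{L^4}\le C\lambda^{-1/2}$. Now
$$
\lambda_t\sum_k\frac{\rho_{ik}}{(d_i+1)(d_k+1)}=\frac1n\sum_{k\ne i}H_{ik}\,\eta_i\eta_k\,\frac{1-A_{ik}}{1-P_{ik}}.
$$
Replacing $\eta_i\eta_k$ by one costs $O(\lambda^{-1/2})$ in $L^2$. Given $\theta$, what remains is an average of independent bounded terms with mean $1+O(1/n)$. It equals $1+O(n^{-1/2})$ in $L^2$. ∎

### D.2 Controlling the Gaussian likelihood ratios

Let $S=\operatorname{diag}(S_i)$. Write $G_e$, $R_e$ and $S_e$ for the matrices belonging to the network $A+e$, and put $N_e=\beta(G_e-G)R_e$.

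Consider the linear statistic $V=(W,\,(I-\beta G)Y-\gamma W)$. Under $\mu_{t,A}$ it has covariance $\operatorname{diag}(I,S)$. Under $\mu_{t,A+e}$ its second block equals $U+N_e(\gamma W+U)$, where $U\sim\mathcal N(0,S_e)$. So the cumulant generating function of $V$ at $u=(u_1,u_2)$ changes by $u_2^\top F_eu$, where $F_e$ is the $n\times2n$ matrix
$$
F_e=\Big[\ \gamma N_e\ ,\ \ N_eS_e+\tfrac12(S_e-S)+\tfrac12N_e(\gamma^2I+S_e)N_e^\top\ \Big].
$$
If instead we vary $t$, holding $A$ and the statistic $V$ fixed, the derivative of that function is $u_2^\top F_0u$. Since $\dot\beta=\beta$,
$$
F_0=\Big[\ \gamma\beta GR+\dot\gamma I\ ,\ \ \beta GRS+\tfrac12\dot S\ \Big].
$$
Only the two rows of $N_e$ and $F_e$ indexed by the endpoints of $e$ are nonzero. Those of $N_e$ have $\ell_1$ norm at most $2\beta/(1-\beta)$. We choose $\beta_0$ so small that $\gamma\ge1/2$, $S_i\ge1/2$ and $\|F_e\|_F\le1/8$ for every network.

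**Lemma 11.** *With $\langle\cdot,\cdot\rangle$ the Frobenius inner product,*
$$
\mathbb E[Z^2\mid A]\le C\Big\|F_0+\sum_er_eF_e\Big\|_F^2+C\sum_{e,e'}r_er_{e'}\langle F_e,F_{e'}\rangle^2.
$$

*Proof.* We use the Wiener chaos expansion of a standard Gaussian vector $\zeta$ (Janson 1997). The multiple integrals $I_h(X)$ of tensors $X$ are orthogonal for different $h$, and satisfy
$$
\mathbb EI_h(X)^2\le h!\,\|X\|_F^2,\qquad \mathbb E\big[I_h(X)\,e^{u^\top\zeta-\|u\|^2/2}\big]=\langle X,u^{\otimes h}\rangle.
$$
If $\|F\|_F<1/2$, the density of $\mathcal N(0,I+F+F^\top)$ relative to $\mathcal N(0,I)$ is square integrable. Its inner product with $e^{u^\top\zeta-\|u\|^2/2}$ is $e^{u^\top Fu}$, so it equals $\sum_hI_{2h}(F^{\otimes h})/h!$.

Pad $F_0$ and the $F_e$ with zero rows, and standardize $V$. Standardization acts on these matrices by a common linear map of norm at most two. The first term of $Z$ lies in the second chaos, so
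$$
\mathbb E[Z^2\mid A]\le8\Big\|F_0+\sum_er_eF_e\Big\|_F^2+\sum_{h\ge2}\binom{2h}h4^h\sum_{e,e'}r_er_{e'}\langle F_e,F_{e'}\rangle^h.
$$
Since $\binom{2h}h4^h\le16^h$ and $|\langle F_e,F_{e'}\rangle|\le1/64$, summing over $h$ gives the claim. ∎

### D.3 Cancellation

Write $O^*(x)$ for a quantity bounded by $Cx$ times a fixed power of the $\Lambda$'s of the nodes involved. By Lemma 4, these extra factors have bounded moments after averaging over nodes.

Call a vector *small* if its maximum norm is $O^*(\lambda^{-2})$ and its $\ell_1$ norm is $O^*(\lambda^{-1})$. Its squared Euclidean norm is then $O^*(\lambda^{-3})$.

**Lemma 12.** *Let $e=\{i,k\}$ be a non-link. Row $i$ of $N_e$ equals $\beta\mathbf 1_k/(d_i+1)$ plus a small vector. More precisely,*
$$
(N_e)_{i\cdot}=\frac{\beta\{R_{k\cdot}-(GR)_{i\cdot}\}}{d_i+1}+\frac{\beta^2\,\mathbf 1_i}{(d_i+1)(d_k+1)}+\frac{\text{small}}{\lambda}. \tag{13}
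$$

*Proof.* Row $i$ of $G_e-G$ is $(\mathbf 1_k-G_{i\cdot})/(d_i+1)$. Hence row $i$ of $N_e^0=\beta(G_e-G)R$ is the first term of (13). Since $R=I+\beta GR$, this row is $\beta\mathbf 1_k/(d_i+1)$ plus a small vector.

The resolvent identity $R_e=R(I+N_e)$ gives
$$
(N_e)_{i\cdot}=(N_e^0)_{i\cdot}+(N_e^0)_{ii}(N_e)_{i\cdot}+(N_e^0)_{ik}(N_e)_{k\cdot}.
$$
The rows of $N_e$ have $\ell_1$ norm $O^*(\lambda^{-1})$, so the last two terms are small. This proves the first claim. Substituting it back, with $(N_e^0)_{ii}=O^*(\lambda^{-2})$ and $(N_e^0)_{ik}=\beta/(d_i+1)+O^*(\lambda^{-2})$, proves (13). ∎

*Proof of Theorem 3.* We bound the two terms in Lemma 11.

*The second term.* By Lemma 12 and (5), row $i$ of $F_{\{i,k\}}$ is $\beta(\mathbf 1_k,\mathbf 1_k)/(d_i+1)$ plus a small vector. Thus $\langle F_e,F_{e'}\rangle$ is $O^*(\lambda^{-2})$ if $e=e'$, is $O^*(\lambda^{-3})$ if the pairs share one node, and is zero otherwise. The expected second term is at most
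$$
C(\lambda/n)^2\big(n^2\lambda^{-4}+n^3\lambda^{-6}\big)\le C(1+n/\lambda^3).
$$

*The first term.* Write $X\approx X'$ if $\mathbb E\|X-X'\|_F^2\le C(1+n/\lambda^3)$. If row $i$ of $X$ has the form $\lambda^{-1}\sum_kr_{ik}v_{ik}$ with each $v_{ik}$ small, then $X\approx0$, because $r_{ik}\le C\lambda/n$.

Let $\bar N=\beta GR+\sum_er_eN_e$. By (13) and Lemma 10, up to a matrix of the form just described,
$$
\bar N_{i\cdot}=\frac\beta{d_i+1}\sum_kr_{ik}R_{k\cdot}-\frac{\beta\,\xi_i}{d_i+1}(GR)_{i\cdot}+\beta^2\sum_k\frac{r_{ik}}{(d_i+1)(d_k+1)}\,\mathbf 1_i.
$$
Here the growth of $\beta$ has cancelled the dilution of existing links, leaving only the term in $\xi_i$.

The first term has $(i,l)$ entry at most $C\Lambda_i\Lambda_l/n$. The second has squared row norm at most $C\xi_i^2\Lambda_i^3\lambda^{-3}$. Both are $\approx0$, by Lemma 4 and Cauchy–Schwarz. Applying Lemma 10 to the third term gives
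$$
\bar N\approx(\beta^2/\lambda_t)I.
$$

The first block of $F_0+\sum_er_eF_e$ is $\gamma\bar N+\dot\gamma I$. It is $\approx0$, because $\dot\gamma=-\beta^2/\lambda_t$ and $\gamma=1+O(\lambda^{-1})$. The second block is
$$
\bar NS+\sum_er_eN_e(S_e-S)+\frac12\Big\{\dot S+\sum_er_e(S_e-S)+\sum_er_eN_e(\gamma^2I+S_e)N_e^\top\Big\}.
$$
We have $\bar NS\approx(\beta^2/\lambda_t)I$. At an endpoint $i$ of $e$,
$$
(S_e-S)_{ii}=\frac{2\beta^2}{(d_i+1)(d_i+2)}=O^*(\lambda^{-2}),
$$
so $\sum_er_eN_e(S_e-S)\approx0$. By Lemma 12, the matrix $N_e(\gamma^2I+S_e)N_e^\top$ has diagonal entry $2\beta^2/(d_i+1)^2+O^*(\lambda^{-3})$ at an endpoint $i$, and its two possibly nonzero off-diagonal entries are $O^*(\lambda^{-3})$. Using (5) and Lemma 10,
$$
\begin{aligned}
\dot S&=-4\beta^2(D+I)^{-1}-2(\beta^2/\lambda_t)I,\\
\sum_er_e(S_e-S)&\approx2\beta^2(D+I)^{-1},\\
\sum_er_eN_e(\gamma^2I+S_e)N_e^\top&\approx2\beta^2(D+I)^{-1}.
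\end{aligned}
$$
Half the sum of these three lines cancels $\bar NS$. The second block is therefore $\approx0$ as well.

We conclude that $\mathbb E_tZ^2\le C(1+n/\lambda^3)$, uniformly in $t$. Applying Cauchy–Schwarz in (12) and integrating over $t$ proves the theorem. ∎

## E The Minimax Rate

*Proof of Theorem 4.* For $\lambda\ge\lambda_0$, both upper bounds follow from Theorem 1 and $|\hat\beta|\le1$.

For $\lambda<\lambda_0$, we have $\mathbb P(d_i=h)\le(K\lambda_0)^h/h!$, so $\mathbb E(d_i!)^{1/2}\le C$. Also $\mathbb P(d_i\ge2)\ge c$. By (6) and Chebyshev's inequality, with probability at least $1-C/n$ the network satisfies Definition 3(b) with a larger constant in place of $K$. Theorem 2, applied conditionally on $A$, gives risk at most $C/n$.

For the first lower bound, each $\mathbb P_t$ is a mixture over $\theta$ of members of $\mathcal M$ with the common peer effect $\beta_0e^t$. Take $t=c\min\{1,\sqrt{\lambda^3/n}\}$. Theorem 3 gives $\|\mathbb P_t-\mathbb P_0\|_{\mathrm{TV}}\le1/2$, while the peer effects differ by at least $\beta_0t$. Le Cam's two-point bound gives risk at least $ct^2$.

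For the second lower bound, hold $P$ and $p$ fixed, take $\gamma=1$ and $S=I$, and vary only $\beta=\beta_0e^t$. In (12) all the $r_e$ now vanish, and $F_0=[\beta GR,\ \beta GR]$. Lemmas 4 and 11 give $\mathbb EZ^2\le C\,\mathbb E\|GR\|_F^2\le Cn/\lambda$. The same argument with $t=c\sqrt{\lambda/n}$ completes the proof. ∎
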